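# A short proof of asymptotic normality for quantile averaging in the single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantile averaging estimator of Parker (2013) combines several local-linear quantile regressions in a location-scale single-index model. Its limiting distribution is derived here from one Taylor expansion and one counting inequality for half-spaces. For the link function we obtain Parker's limit with any root-$n$ consistent index estimate, provided that the kernel has bounded variation, the regressors have finite variance and the bandwidth is not too small. Examples show that none of these conditions can simply be dropped. The same inequality gives the limit of the averaged index coefficients under stronger conditions: bounded regressors, Lipschitz smoothness, a nonsingular design, a narrower range of bandwidths and a sufficiently accurate starting value.

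## 1 Introduction

Consider $n$ independent observations $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$ from the model

$$Y=g_0(U)+\sigma_0(U)\epsilon,\qquad U=X^\top\beta_0,\tag{1}$$

in which $\epsilon$ is independent of $X$ and the first coordinate of $\beta_0$ is one. The $\tau$-th conditional quantile of $Y$ at $U=u$ is

$$Q_0(u,\tau)=g_0(u)+\sigma_0(u)F_\epsilon^{-1}(\tau).\tag{2}$$

Building on a proposal of Zhao and Xiao (2014), Parker (2013) estimates several of these curves and averages them. His Theorem 1, our main subject, gives the asymptotic distribution of the average. His Theorem 2 does the same for the averaged index coefficients.

With a known index, the limit of each curve is classical (Fan et al., 1994). The difficulty is that the estimated index enters both the kernel and a nonsmooth loss, and depends on the errors. Parker follows Wu et al. (2010) and Kai et al. (2010). He expands the objective by Knight's identity, calculates conditional moments of the remainder and applies the convexity lemma of Pollard (1991). This is done once for the estimated index and once for the true index, after which the two estimators are compared. The first calculation also needs further justification, since conditioning on the estimated index changes the distribution of the errors.

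Other closely related results include that of Zhu et al. (2012), who show that a root-$n$ index estimate serves as well as the true index. Kong and Xia (2012) analyze an iterative index estimator in a more general model, using a uniform Bahadur representation for local polynomials and a series of further lemmas. Ma and He (2016) treat a profile estimator.

Our argument starts from a geometric observation. Whatever index is used, an observation lies below the fitted line when it belongs to a half-space of $\mathbb R^{p+1}$, and it lies in the kernel window when it belongs to two more. A single bound on counts in such sets therefore covers every index and every line at once. What remains is one expectation, which gives the Hessian and the bias together. We need no expansion of the objective, convexity lemma, comparison estimator or chaining argument. For the index coefficients we also need no U-statistic theory or imported Bahadur representation.

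The tools are old. The counting inequality is a form of the relative deviation bound of Vapnik and Chervonenkis (1974); see Portier (2026) for a recent treatment. We include its one-paragraph proof. Separating a score into its mean and a uniformly small fluctuation goes back to Huber (1967), locating its root by monotonicity to Jurečková (1977), and the use of bounded variation for kernels to Nolan and Pollard (1987). Centering the regressors at their mean given the index is familiar from Ichimura (1993), and the contraction of the index iteration was found by Kong and Xia (2012). The contribution here is the short route through these ideas.

The limits below are those stated by Parker. His first theorem, read with an arbitrary consistent index estimate as in his Lemma 1, requires conditions that he does not list. We state them as C1–C3 and show in Appendix B that the result fails without them. His second theorem is proved under the further conditions D1–D2, which we do not claim are necessary. Composite quantile regression is not considered.

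## 2 The estimators

### 2.1 Quantile averaging regression

Let $\rho_\tau(y)=y(\tau-I(y<0))$. Given an index vector $\beta$ and a point $v$, write $\hat Q(v,\tau;\beta)$ for the intercept $a$ of any minimizer $(a,b)$ of

$$\sum_{i=1}^n\rho_\tau\big(Y_i-a-b(X_i^\top\beta-v)\big)\,K\Big(\frac{X_i^\top\beta-v}{h}\Big).\tag{3}$$

Fix levels $0<\tau_1<\dots<\tau_m<1$ and two vectors of real weights, $\varphi$ and $\eta$, each summing to one. With index estimates $\hat\beta(\tau_k)$, the quantile averaging estimators are

$$\hat g_{QAE}(v)=\sum_{k=1}^m\varphi_k\,\hat Q\big(v,\tau_k;\hat\beta(\tau_k)\big),\qquad \hat\beta_{QAE}=\sum_{k=1}^m\eta_k\,\hat\beta(\tau_k).\tag{4}$$

The curve is evaluated at $v=x^\top\hat\beta$ for some further index estimate $\hat\beta$. In Section 3.1 these index estimates may be computed from the same sample by any method, and they may coincide.

### 2.2 Estimation details

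Section 3.2 concerns the iteration of Wu et al. (2010) that Parker uses, with the first coordinate of the index held at one. Write $X_{ij}=X_i-X_j$. One iteration updates $\beta$ as follows.

1. For each $j$, let $(a_j,b_j)$ minimize (3) at $v=X_j^\top\beta$.
2. With $\omega_{ij}=K(X_{ij}^\top\beta/h)/\sum_lK(X_{lj}^\top\beta/h)$, replace $\beta$ by a minimizer over $\{\gamma:\gamma_1=1\}$ of

$$\frac1n\sum_{j=1}^n\sum_{i=1}^n\rho_\tau\big(Y_i-a_j-b_jX_{ij}^\top\gamma\big)\,\omega_{ij}.\tag{5}$$

## 3 Asymptotic results

Put $q_k=F_\epsilon^{-1}(\tau_k)$. The following conditions are part of Parker's model and assumptions, for levels in the interior of his quantile range.

**A1** $g_0$ and $\sigma_0>0$ are twice differentiable on $\operatorname{supp}(U)$.

**A2** $\operatorname{supp}(U)$ is an interval on which $U$ has a continuous positive density $f_U$.

**B1** $\epsilon$ has a density $f_\epsilon$ that is positive and Lipschitz near each $q_k$.

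**B2** $K\ge0$ has compact support, $\int K=1$ and $\int tK(t)\,dt=0$. We write $\mu_j=\int t^jK(t)\,dt$ and $\nu_0=\int K^2$.

**B3** $h=O(n^{-1/5})$.

Three more conditions control the effect of estimating the index.

**C1** $\hat\beta$ and each $\hat\beta(\tau_k)$ equal $\beta_0+O_p(n^{-1/2})$.

**C2** $K$ has bounded variation.

**C3** $E\|X\|^2<\infty$, and $\Pr(1+\|X\|>\sqrt n\,r)\le r$ for some sequence $r=o(h/\log n)$.

C1 is the rate that Parker asserts for his index estimates. C2 allows discontinuous and asymmetric kernels. By Markov's inequality with $r$ of order $n^{-1/3}$, C3 reduces to $E\|X\|^2<\infty$ whenever $n^{1/3}h/\log n\to\infty$, and in particular when $h\asymp n^{-1/5}$. For bounded $X$ it reduces to $\sqrt n\,h/\log n\to\infty$.

### 3.1 Nonparametric part

Fix $x$ such that $u=x^\top\beta_0$ is interior to $\operatorname{supp}(U)$, and let $\psi_{ik}=\tau_k-I(\epsilon_i\le q_k)$. We begin with a single quantile.

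**Lemma 1.** *Under the A, B and C assumptions, for each $k$,*

$$\begin{aligned}\hat Q\big(x^\top\hat\beta,\tau_k;\hat\beta(\tau_k)\big)={}&Q_0(u,\tau_k)+\frac{\mu_2h^2}{2}Q_0''(u,\tau_k)\\&+\frac{\sigma_0(u)}{f_U(u)f_\epsilon(q_k)}\frac1{nh}\sum_{i=1}^nK\Big(\frac{U_i-u}{h}\Big)\psi_{ik}+o_p\big((nh)^{-1/2}\big).\end{aligned}\tag{6}$$

Primes denote derivatives in $u$. To state the result for the average, set $Q_m=(q_1,\dots,q_m)^\top$ and

$$H_{kl}=\frac{\tau_k\wedge\tau_l-\tau_k\tau_l}{f_\epsilon(q_k)f_\epsilon(q_l)},\qquad\alpha_\varphi=\frac{\mu_2h^2}{2}\big(g_0''(u)+\sigma_0''(u)\varphi^\top Q_m\big).$$

**Theorem 1.** *Under the A, B and C assumptions,*

$$\sqrt{nh}\,\Big(\hat g_{QAE}(x^\top\hat\beta)-g_0(u)-\sigma_0(u)\varphi^\top Q_m-\alpha_\varphi\Big)\xrightarrow{d}\mathcal N\Big(0,\ \frac{\nu_0\sigma_0^2(u)}{f_U(u)}\,\varphi^\top H\varphi\Big).\tag{7}$$

Bandwidths $c_kh$ that vary with the quantile are covered by applying Lemma 1 to the kernels $K_k(t)=K(t/c_k)/c_k$. The $k$-th smoothing bias is then multiplied by $c_k^2$, and $\nu_0H_{kl}$ becomes $H_{kl}\int K_kK_l$.

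### 3.2 Parametric part

Let $\tilde X$ hold the last $p-1$ coordinates of $X$. Put $\xi(t)=E[\tilde X\mid U=t]$ and $V=\tilde X-\xi(U)$. A difference of two index vectors has first coordinate zero, and we identify it with its remaining coordinates. Define

$$D(\tau)=E\Big[\frac{Q_0'(U,\tau)^2}{\sigma_0(U)}VV^\top\Big],\qquad D_0(\tau_k,\tau_l)=E\big[Q_0'(U,\tau_k)Q_0'(U,\tau_l)VV^\top\big].$$

The iteration uses local fits across the whole support, so it calls for global conditions.

**D1** $X$ is bounded; $g_0'$, $\sigma_0'$ and $\xi$ are Lipschitz; and each $D(\tau_k)$ is nonsingular.

**D2** $nh^4/\log^2n\to\infty$. The iteration starts at $\beta_0+o_p(h)$, and $\hat\beta(\tau_k)$ is its value after at least $2\log n$ steps, or a limit point of the iterates.

**Lemma 2.** *Under the A, B and D assumptions and C2, for each $k$,*

$$\sqrt n\big(\hat\beta(\tau_k)-\beta_0\big)=\frac{D^{-1}(\tau_k)}{f_\epsilon(q_k)}\frac1{\sqrt n}\sum_{i=1}^nQ_0'(U_i,\tau_k)V_i\psi_{ik}+o_p(1).\tag{8}$$

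**Theorem 2.** *Under the conditions of Lemma 2,*

$$\sqrt n\big(\hat\beta_{QAE}-\beta_0\big)\xrightarrow{d}\mathcal N\Big(0,\ \sum_{k,l}\eta_k\eta_lH_{kl}\,D^{-1}(\tau_k)D_0(\tau_k,\tau_l)D^{-1}(\tau_l)\Big).\tag{9}$$

These conditions imply C3 and, with $\hat\beta=\hat\beta_{QAE}$, C1. Under them Theorem 1 therefore applies to the index estimates produced by the iteration.

## 4 Conclusion

The score of a local-linear quantile regression is built from half-spaces, whether or not the index is estimated. Under the conditions of Section 3, counting half-spaces disposes of the dependence between the index estimate and the errors. The limiting distributions of both quantile averaging estimators then follow from the mean of the score and the central limit theorem.

## A Mathematical proofs

Fix $\tau=\tau_k$ and abbreviate $Q=Q_0(\cdot,\tau)$, $f=f_\epsilon(q_k)$ and $\psi=\tau-I(Y\le Q(U))$. The variable $\psi$ has mean zero and is independent of $X$. Let

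$$G(y,t)=F_\epsilon\Big(\frac{y-g_0(t)}{\sigma_0(t)}\Big),$$

so that $\Pr(Y\le y\mid X)=G(y,U)$ and $G(Q(t),t)=\tau$. We write $P_n$ for the sample average and $P$ for expectation over $(X,Y)$ with all other quantities held fixed. After rescaling $K$ and $h$, we may assume that $K$ vanishes outside $[-1,1]$.

Two elementary facts are used repeatedly.

*Intervals.* Let $\kappa$ have bounded variation and vanish outside $[-1,1]$. On $[-1,1]$ it is a difference of two bounded nonnegative monotone functions, each of which is the integral of the indicators of its upper level sets. Hence

$$\kappa(\cdot)=\int I(\cdot\in J_t)\,\nu(dt)\tag{10}$$

for some intervals $J_t\subseteq[-1,1]$ and a finite signed measure $\nu$.

*Spheres.* Let $S(\theta)$ be a subgradient of a convex function $L$ at $\theta$. If $(\theta-\theta^*)^\top S(\theta)>0$ on a sphere centered at $\theta^*$, then no minimizer of $L$ lies outside that sphere. Indeed, for $\theta$ on the sphere and $t>0$,

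$$L\big(\theta+t(\theta-\theta^*)\big)\ge L(\theta)+t(\theta-\theta^*)^\top S(\theta)>L(\theta).$$

The next lemma supplies all the uniformity we need. Let $\mathcal A$ consist of the sets formed by unions, intersections and complements from $\{Y\le Q(U)\}$ and any six half-spaces of $\mathbb R^{p+1}$, open or closed. Put $\lambda=\sqrt{\log n/n}$.

**Lemma 3.** *There is a constant $C$ such that, with probability tending to one,*

$$|P_nA-PA|\le C\big(\lambda\sqrt{PA}+\lambda^2\big)\quad\text{for all }A\in\mathcal A.\tag{11}$$

*On this event, for $\kappa$ as in (10) and all affine functions $\zeta,z,\ell,w$ of $X$ with $|w|\le1$ on $\operatorname{supp}(X)$,*

$$\Big|(P_n-P)\big[w\kappa(\zeta)\{I(Y\le\ell)-\tau\}\big]+P_n\big[w\kappa(z)\psi\big]\Big|\le C_\kappa\big(\lambda\sqrt\pi+\lambda^2\big),\tag{12}$$

*where, with $J$ ranging over the subintervals of $[-1,1]$,*

$$\pi=\sup_JP\big|I(\zeta\in J)-I(z\in J)\big|+P\big[I(|\zeta|\le1)\,|G(\ell,U)-\tau|\big].$$

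**Proof of Lemma 3.** We use two standard results. A sum of $N$ independent random signs exceeds $t\sqrt N$ in absolute value with probability at most $2e^{-t^2/2}$ (Hoeffding, 1963). Half-spaces pick out $O(n^{p+1})$ subsets of $2n$ points in $\mathbb R^{p+1}$ (Cover, 1965), so $\mathcal A$ picks out at most $n^c$ subsets for some $c$ and all $n\ge2$.

Let $N_A=nP_nA$, and let $N_A'$ be the count in an independent second sample. Swapping the $i$-th members of the two samples with probability $1/2$, independently over $i$, preserves their joint law. Given the $2n$ points, it makes $N_A-N_A'$ a sum of at most $N_A+N_A'$ random signs. Since $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{a+b}$,

$$\Pr\Big(\sup_A\big|\sqrt{N_A}-\sqrt{N_A'}\big|>t\Big)\le2n^ce^{-t^2/2}.$$

For each fixed $A$ we have $E(\sqrt{N_A'}-\sqrt{nPA})^2\le1$, because $\operatorname{Var}N_A'\le nPA$. Thus $|\sqrt{N_A'}-\sqrt{nPA}|\le2$ with probability at least $3/4$. Conditioning on the first sample gives

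$$\Pr\Big(\sup_A\big|\sqrt{N_A}-\sqrt{nPA}\big|>t+2\Big)\le\tfrac83n^ce^{-t^2/2},$$

and $t=2\sqrt{c\log n}$ yields (11).

By (10) and the identity $w=\int_0^1\{I(w>t)-I(w<-t)\}\,dt$, it suffices to prove (12) when $\kappa$ is the indicator of an interval $J$ and $w$ is the indicator of a half-space. As $P[w\kappa(z)\psi]=0$, the quantity to be bounded is $P_n-P$ applied to

$$wI(\zeta\in J)\{I(Y\le\ell)-I(Y\le Q(U))\}-w\{I(\zeta\in J)-I(z\in J)\}\psi.$$

This bounded function takes a bounded number of nonzero values, each on a member of $\mathcal A$ of probability at most $\pi$. Apply (11). ∎

**Proof of Lemma 1.** Fix $M$. All remainders below are uniform over $\|\beta-\beta_0\|\le M/\sqrt n$, $|v-u|\le M/\sqrt n$ and $\|\theta\|\le M$. Put

$$z=\frac{U-u}h,\qquad\zeta=\frac{X^\top\beta-v}h,\qquad\ell=Q(u)+Q'(u)h\zeta+\frac{\theta_1+\theta_2\zeta}{\sqrt{nh}}.$$

This parametrizes the line in (3) by $\theta$. With $\kappa(t)=K(t)(1,t)^\top$, a subgradient of (3) in $\theta$ is

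$$S(\theta)=\sqrt{n/h}\;P_n\big[\kappa(\zeta)\{I(Y\le\ell)-\tau\}\big].$$

*The window.* Let $T=1+\|X\|$, so that $h|\zeta-z|\le MT/\sqrt n$. By C3 this is at most $Mr$ outside an event of probability at most $r$. Since $f_U$ is bounded near $u$,

$$\sup_JP\big|I(\zeta\in J)-I(z\in J)\big|=O(r).\tag{13}$$

For large $n$ the set $\{|\zeta|\le1\}$ lies in $W=\{|z|\le2\}\cup\{T>\sqrt n\,r\}$, and $P(W)=O(h)$. The Cauchy–Schwarz inequality and $PT^2<\infty$ give

$$P\big[h|\zeta-z|\,I(|\zeta|\le1)\big]\le\frac M{\sqrt n}\sqrt{P(W)\,P[T^2I_W]}=o\big(\sqrt{h/n}\big).\tag{14}$$

*The mean.* The function $G$ is bounded everywhere and continuously differentiable near $(Q(u),u)$. Hence $G(\ell,U)=G(\ell,u+h\zeta)+O(h|\zeta-z|)$ on $\{|\zeta|\le1\}$. Subtract $\tau=G(Q(u+h\zeta),u+h\zeta)$ and expand $Q$ to second order. With $c_n=\sqrt{nh^5}\,Q''(u)/2=O(1)$, we obtain on the same set

$$G(\ell,U)-\tau=\frac{f}{\sigma_0(u)\sqrt{nh}}\big(\theta_1+\theta_2\zeta-c_n\zeta^2+o(1)\big)+O(h|\zeta-z|).\tag{15}$$

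By (10) and (13),

$$P[\zeta^jK(\zeta)]=P[z^jK(z)]+O(r)=hf_U(u)\mu_j+o(h).$$

Multiply (15) by $\kappa(\zeta)$, take expectations and use (14). With $c_0=f\,f_U(u)/\sigma_0(u)$, the mean of $S(\theta)$ is

$$c_0\big(\theta_1-c_n\mu_2,\ \mu_2\theta_2-c_n\mu_3\big)^\top+o(1).$$

*The fluctuation.* Because $T\ge1$, C3 forces $r\ge n^{-1/2}$ for large $n$. Equations (13)–(15) then show that $\pi=O(r+\sqrt{h/n})=O(r)$. After multiplication by $\sqrt{n/h}$, the bound (12) is of order $\sqrt{r\log n/h}+\log n/\sqrt{nh}$, which tends to zero. Therefore

$$S(\theta)=c_0\begin{pmatrix}\theta_1-c_n\mu_2\\ \mu_2\theta_2-c_n\mu_3\end{pmatrix}-\sqrt{n/h}\,P_n[\kappa(z)\psi]+o_p(1).\tag{16}$$

Write the right side as $c_0\operatorname{diag}(1,\mu_2)(\theta-\theta^*)+o_p(1)$. The vector $\theta^*$ has bounded mean and variance and does not depend on $(\beta,v)$.

By C1, taking $M$ large makes the probability arbitrarily close to one that $(\beta,v)=(\hat\beta(\tau),x^\top\hat\beta)$ is in the permitted range and that $\|\theta^*\|\le M-1$. The sphere argument, with any fixed radius below one, now shows that every minimizer equals $\theta^*+o_p(1)$. The first coordinate of this statement is (6). ∎

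**Proof of Theorem 1.** Sum (6) with weights $\varphi_k$. By (2), the left side of (7) equals

$$\frac{\sigma_0(u)}{f_U(u)}\sum_{i=1}^n\frac1{\sqrt{nh}}K\Big(\frac{U_i-u}h\Big)\sum_{k=1}^m\frac{\varphi_k\psi_{ik}}{f_\epsilon(q_k)}+o_p(1).$$

The inner sum is bounded and independent of $U_i$, with mean zero and variance $\varphi^\top H\varphi$. The terms of the outer sum are thus independent, centered and uniformly $O((nh)^{-1/2})$, and their total variance tends to $\nu_0f_U(u)\varphi^\top H\varphi$. Lindeberg's theorem gives (7). ∎

The rest of this appendix concerns only the parametric part.

**Proof of Lemma 2.** Choose constants $s_n=o(h)$ such that $\sqrt n\,s_n\to\infty$ and the starting error is $o_p(s_n)$. We work on the event (11). All remainders are uniform over $j$, over $s\in[n^{-1/2},s_n]$, and over index vectors $\beta,\gamma$ within distance $s$ of $\beta_0$. Let $d=h^2+\sqrt{\log n/(nh)}+s$. By B3 and D2,

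$$d=o(h),\qquad hd\le d^2/h=o(s).\tag{17}$$

Put $z_j=(U-U_j)/h$, $\zeta_j=(X-X_j)^\top\beta/h$ and $\sigma_j=\sigma_0(U_j)$. Since $X$ is bounded, $\zeta_j-z_j=O(s/h)$, and $f_U$ and $\sigma_0$ are bounded away from zero and infinity on $\operatorname{supp}(U)$. In particular, (13) holds for $\zeta_j,z_j$ with $s$ in place of $r$.

*A local expansion.* Let $\ell$ be affine in $X$, with $\ell-Q(U)=O(d)$ on $\{|z_j|\le2\}$. On that set,

$$G(\ell,U)-\tau=\frac f{\sigma_j}\big(\ell-Q(U)\big)+O(hd).$$

Hence $\pi=O(s)$, and the bound (12) divided by $h$ is $O(\sqrt{sd^2/h}+d^2)=o(s)$. After the same division, replacing $\kappa(\zeta_j)$ by $\kappa(z_j)$ in the mean costs $O(sd/h)=o(s)$. For bounded affine $w$ it follows that

$$\begin{aligned}\frac1hP_n\big[w\kappa(\zeta_j)\{I(Y\le\ell)-\tau\}\big]={}&-\frac1hP_n\big[w\kappa(z_j)\psi\big]\\&+\frac f{h\sigma_j}P\big[w\kappa(z_j)(\ell-Q(U))\big]+o(s).\end{aligned}\tag{18}$$

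The first term on the right is $O(d)$, by (12) with $\zeta\equiv2$. Also, (10), (11) and (13) give

$$\hat p_j:=h^{-1}P_nK(\zeta_j)=p_j+O(d/h),\qquad p_j:=h^{-1}PK(z_j).$$

*The local fits.* By B2, $K$ has mass on both sides of zero. For small $h$, at least one half of each window $[U_j-h,U_j+h]$ lies in $\operatorname{supp}(U)$. The matrices

$$\Lambda_j=h^{-1}P\big[K(z_j)(1,z_j)^\top(1,z_j)\big]$$

are therefore uniformly positive definite, and the $p_j$ are bounded away from zero.

In (18) take $w=1$, $\kappa(t)=K(t)(1,t)^\top$ and $\ell=Q(U_j)+Q'(U_j)h\zeta_j+\theta_1+\theta_2\zeta_j$, with $\|\theta\|=Md$. The result is $(f/\sigma_j)\Lambda_j\theta+O(d)$, where for large $n$ the constant does not depend on $M$. For $M$ large enough the sphere argument applies, so

$$a_j=Q(U_j)+O(d),\qquad b_j=Q'(U_j)+O(d/h).\tag{19}$$

*The index score.* Let $\ell_j(\gamma)=a_j+b_j(X-X_j)^\top\gamma$. A subgradient of (5) is $S(\gamma)=n^{-1}\sum_jb_jS_j/\hat p_j$, where

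$$S_j=h^{-1}P_n\big[K(\zeta_j)(\tilde X-\tilde X_j)\{I(Y\le\ell_j(\gamma))-\tau\}\big].$$

Because $\epsilon$ has a density, almost surely no affine function of $X$ interpolates more than $p+1$ observations. Optimality of $a_j$ thus gives

$$h^{-1}P_n\big[K(\zeta_j)\{I(Y\le\ell_j(\beta))-\tau\}\big]=O(1/(nh))=o(s).$$

Add $V_j$ times this quantity to $S_j$ and apply (18) to both terms. On $\{|z_j|\le2\}$ we have $\tilde X-\tilde X_j=V-V_j+O(h)$ and

$$\ell_j(\gamma)-Q(U)=R_j(U)+b_j(V-V_j)^\top(\gamma-\beta_0)+O(hs),$$

where $R_j(U)=a_j+b_j(U-U_j)-Q(U)=O(d)$ by (19). Since $E[V\mid U]=0$, the two contributions of $R_j$ cancel. What is left is

$$\begin{aligned}S_j={}&-h^{-1}P_n\big[K(z_j)(\tilde X-\xi(U_j))\psi\big]\\&+\frac{fb_j}{\sigma_j}\Big\{h^{-1}P\big[K(z_j)VV^\top\big](\gamma-\beta_0)+p_jV_jV_j^\top(\gamma-\beta)\Big\}+o(s).\end{aligned}\tag{20}$$

Each term is $O(d)$. We may therefore replace $b_j$ by $Q'(U_j)$ and $\hat p_j$ by $p_j$ throughout $S(\gamma)$, at a cost of $O(d^2/h)=o(s)$.

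For a continuous function $c$ on $\operatorname{supp}(U)$, define

$$[c]_n(t)=\frac1{nh}\sum_{j=1}^n\frac{c(U_j)}{p_j}K\Big(\frac{t-U_j}h\Big).$$

Averaging (20) over $j$ gives

$$\begin{aligned}S(\gamma)={}&-P_n\big[\{[Q']_n(U)\tilde X-[Q'\xi]_n(U)\}\psi\big]+fP\big[[Q'^2/\sigma_0]_n(U)VV^\top\big](\gamma-\beta_0)\\&+fP_n\big[(Q'^2/\sigma_0)(U)VV^\top\big](\gamma-\beta)+o(s).\end{aligned}$$

Now $[c]_n(t)$ is an average of independent terms and has variance $O(1/(nh))$. Its mean is bounded and tends to $c(t)$ at each interior $t$. By dominated convergence, $P([c]_n-c)^2$ and $P_n([c]_n-c)^2$ tend to zero in mean; for the latter, note that the term $j=i$ contributes only $O(1/(nh))$ to $[c]_n(U_i)$.

Both matrices in the last display therefore converge in probability to $D=D(\tau)$. Taking the variance conditional on the regressors shows that the first term is $-P_n[Q'(U)V\psi]+o_p(n^{-1/2})$. Define $\beta^*=\beta_0+(fD)^{-1}P_n[Q'(U)V\psi]$, which is $\beta_0+O_p(n^{-1/2})$. Then

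$$S(\gamma)=2fD\Big(\gamma-\frac{\beta+\beta^*}2\Big)+o_p(s).\tag{21}$$

*The iteration.* Suppose $\|\beta-\beta^*\|\le s_n/2$, and take $s=\|\beta-\beta_0\|+\|\beta^*-\beta_0\|+n^{-1/2}$. With probability tending to one, $s\le s_n$ for all such $\beta$. By (21) and the sphere argument, the next iterate is $\beta^+=(\beta+\beta^*)/2+o_p(s)$. Thus, with probability tending to one,

$$\|\beta^+-\beta^*\|\le\tfrac34\|\beta-\beta^*\|+e_n,$$

where $e_n=o_p(n^{-1/2})$ does not depend on $\beta$. The iterates start in the ball $\|\beta-\beta^*\|\le s_n/2$ and remain there. After $t$ steps they are within $(3/4)^ts_n+4e_n$ of $\beta^*$. This is $o_p(n^{-1/2})$ uniformly in $t\ge2\log n$, which proves (8). ∎

**Proof of Theorem 2.** Sum (8) with weights $\eta_k$. The leading term is a normalized sum of bounded, centered, independent and identically distributed vectors. Since $E[\psi_{ik}\psi_{il}\mid X_i]=\tau_k\wedge\tau_l-\tau_k\tau_l$, their covariance is the matrix in (9), and the central limit theorem applies. ∎

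## B Counterexamples

The following examples meet Parker's listed assumptions. Each uses one consistent index estimate $\hat\beta$ for both fitting and evaluation, as his Lemma 1 permits. They show that C1–C3 cannot be deleted, not that these are the weakest possible conditions.

Throughout, $U=X_1$ is uniform on $[-1,1]$, $g_0(t)=t$ and $\epsilon$ is standard normal. The function $\sigma_0$ is smooth, equals one on $[-1,1/2]$ and increases thereafter. Take $m=1$, $\tau_1=1/2$ and $u=0$, so that (7) asserts a centered normal limit for $\sqrt{nh}\,\hat g$. Unless stated otherwise, $K$ is uniform on $[-1,1]$, $h=n^{-1/5}$ and $x=0$.

**Consistency alone.** Let $X_2$ be an independent random sign and $\hat\beta=(1,\delta)^\top$, with constants $\delta\to0$. In the window, $Y=X^\top\hat\beta+(\epsilon-\delta X_2)$, and the error in parentheses is symmetric given $X^\top\hat\beta$. If ties are broken symmetrically, $\hat g$ is therefore symmetric about $x^\top\hat\beta$. With $x=(0,1)^\top$ and $\delta=h$, the center of $\sqrt{nh}\,\hat g$ diverges.

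**Small bandwidths.** In the same design take $x=0$ and $h=O(n^{-1/2})$, with $nh\to\infty$. The choices $\delta=0$ and $\delta=2h$ almost surely use disjoint sets of observations. Given those sets, the two estimates are independent and symmetric about zero. Let $\hat\beta$ select the larger one. Then C1 holds, but $\liminf\Pr(\hat g\ge0)\ge3/4$.

**Heavy tails.** Let $X_2=-2^NU\,I(U>1/2)$, where $N$ is independent of $U$ and $\Pr(N=j)\propto j^{-2}$ for $j\ge1$. Take $\hat\beta=(1,n^{-1/2})^\top$. When $n=4^j$, the observations with $U>1/2$ and $N=j$ have estimated index exactly zero. Their number is of order $n/\log^2n$, while the window contains only $O_p(nh)$ others. Along this subsequence, the first-order condition for the intercept forces $\hat g$ to converge to the median of $Y$ given $U>1/2$, which is positive.

**Unbounded kernels.** Let $K(t)\propto(1-t^2)^{-1/4}I(|t|<1)$, which is square integrable and differentiable inside its support. Let $X_2,X_3$ be Bernoulli$(1/2)$ variables, independent of each other and of $U$. Among observations with $(X_2,X_3)=(1,0)$ pick the one with $U$ nearest $h$. Among those with $(X_2,X_3)=(0,1)$ pick the one with $U$ nearest $-h$.

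Coefficients $\hat\beta_2,\hat\beta_3=O_p(1/n)$ can place these two observations arbitrarily close to opposite edges of the window. Their weights then diverge while all other weights stay bounded, so the fitted line approaches the line through them. We can thus make $\hat g$ differ from the mean of their responses by at most $1/n$, in which case $\hat g\xrightarrow{d}\mathcal N(0,1/2)$.
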